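# No first-order method with prescribed nonnegative weights has convergent iterates on all quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a method that, in the absence of constraints, forms each evaluation point by subtracting from the starting point a combination of earlier operator values, with nonnegative weights fixed in advance. We prove that for every such method there is a quasimonotone, Lipschitz and sequentially weakly continuous operator on $\ell^2$, with a Minty solution, for which the evaluation points do not converge to a solution, even weakly. The memory of the method is unrestricted, and the Lipschitz constant can be arbitrarily small. The result applies to the extragradient, subgradient extragradient and Tseng methods, with prescribed anchoring, constant inertia and the usual self-adaptive step sizes. For the Halpern subgradient extragradient algorithms of Yotkaew, Rehman, Panyanak and Pakkaranang, every admissible choice of parameters has a divergent run on a ball in $\mathbb R^3$.

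*Mathematics Subject Classification.* 47J25, 47J20, 47H05, 65K15.

*Key words and phrases.* Variational inequality problem, quasimonotone operator, Halpern iteration, extragradient method, impossibility theorem.

## 1. Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $E$, and let $F:E\to E$. We consider the problem

$$\text{find } x^*\in K \text{ with } \langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in K. \tag{VIP}$$

When $K=E$, its solutions are the zeros of $F$. The following conditions are used throughout.

- **(F1)** There is a *Minty solution*, that is, a point $x^*\in K$ with $\langle F(x),x-x^*\rangle\ge0$ for all $x\in K$.
- **(F2)** $F$ is quasimonotone: $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$.
- **(F3)** $F$ is Lipschitz continuous with constant $L$.
- **(F4)** $F$ is sequentially weakly continuous.

By continuity, a Minty solution solves (VIP). The converse holds for pseudomonotone operators but not for quasimonotone ones, as $F(t)=|t|$ on $[-1,1]$ shows at $t=0$.

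The basic projection schemes are the extragradient method [10], Tseng's method [15] and the subgradient extragradient method [4]. They converge weakly for monotone operators, and Halpern's anchoring [8] makes the convergence strong [11]. Vuong [16] treated pseudomonotone operators under (F4). For quasimonotone operators, convergence proofs add a hypothesis on the zeros of $F$. Liu and Yang [12] assume that only finitely many zeros are not Minty solutions. Wang, Liu and Yang [17] replace this by a separation condition, and [1] assumes that $F$ has no zeros in $K$.

Yotkaew, Rehman, Panyanak and Pakkaranang [20] state that the Halpern subgradient extragradient method needs no such hypothesis. They claim strong convergence under (F2)–(F4) whenever (VIP) is solvable. The proof of their Lemma 3.5, however, treats every solution as a Minty solution. One may ask whether their statement holds under (F1) and, if not, whether other step sizes, anchors, inertial terms or a longer memory would achieve it.

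The aim of this paper is to answer negatively for all methods with prescribed nonnegative weights. **Under (F1)–(F4), no such method guarantees even weak convergence of its evaluation points to a solution** (Theorem 3.1). The algorithms of [20] fail already on a ball in $\mathbb R^3$ (Theorem 3.2). Cutting methods, which compute their weights from the operator values, do converge [3, 5, 19]. Our result therefore separates the two families.

The proof runs the method on the scalar operators $w\mapsto\varepsilon\max\{w,0\}$ and asks whether it *forgets* old operator values, as anchored methods do. If it forgets, two further variables can be attached so that every possible limit is unstable. If it never forgets, infinitely many scalar runs can drive a rotation that never ends.

Methods with prescribed weights have been studied for their rates of convergence [2, 6]. Our measure of forgetting adapts the characteristic of a conservative matrix from summability theory [18]. We also use the saddle-function inequality of [14]. Small turns with divergent sum and summable squares are familiar from the counterexamples to norm convergence in [7, 9], each of which concerns a particular iteration.

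Section 2 contains three auxiliary lemmas. Section 3 defines the methods and proves the theorems. Section 4 illustrates their scope.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$. Arrays $W_{n,k}$ are indexed by $1\le k<n$, and sums over $k$ are restricted to this range.

**Lemma 2.1.** *Suppose that*
$$\langle F(p),p'-p\rangle\le\phi(p)\,\Theta(p,p')\qquad(p,p'\in E),$$
*where $\phi\ge0$ and $\Theta(p,p')=-\Theta(p',p)$. Then $F$ is quasimonotone. If $\Theta(p,p^*)\le0$ for all $p$, then $p^*$ is a Minty solution on $E$.*

*Proof.* If $\langle F(p),p'-p\rangle>0$, then $\Theta(p',p)<0$, so $\langle F(p'),p-p'\rangle\le0$. The second assertion is immediate. ∎

**Lemma 2.2.** *There exist*

- *a convex function $a:\mathbb R^2\to\mathbb R$ that attains its minimum and has a bounded Lipschitz gradient $A$,*
- *a smooth function $\sigma:\mathbb R^2\to[\frac12,\frac32]$ equal to $1$ outside a compact set,*
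- *a point $\bar v$, a closed convex cone $\Gamma$, and a linear functional $\ell$ that is nonnegative on $\Gamma$,*

*such that the following hold with $B=A/\sigma$.*

(i) *For some $\kappa>0$, the function $a-t\sigma$ is convex for all $t\in[0,\kappa]$.*

(ii) *The only solution of $v+B(v)=0$ is $\bar v$, and $A$ is smooth near $\bar v$.*

(iii) *Every vector $b$ close enough to $B(\bar v)$ satisfies $b\in\Gamma$ and $\ell(b)\ge\frac12$. Every matrix $N$ close enough to $-DB(\bar v)$ satisfies $N\xi\in\Gamma$ and $\ell(N\xi)\ge2\ell(\xi)$ for all $\xi\in\Gamma$.*

*Proof.* Let $T(t)=\min\{2,t^+\}$ and
$$A(v)=\big(T(v_1+2),\,T(2v_2+3)\big).$$
This is the gradient of a convex function $a$, and $A(-2,-2)=0$. Put $\bar v=(-1,-1)$. Then $A(\bar v)=(1,1)$, and $DA=\operatorname{diag}(1,2)$ on the disc $|v-\bar v|<\frac12$.

The function $\Delta(v)=v_1A_2(v)-v_2A_1(v)$ vanishes at $\bar v$ and has gradient $(2,-3)$ there. Take a smooth $\beta:\mathbb R^2\to[0,1]$ that equals $1$ near $\bar v$ and has compact support in the part of the disc where $|\Delta|\le\frac1{20}$. Set $\sigma=1-10\beta\Delta$. Since $D^2a\ge I$ on the disc, (i) holds.

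If $v+B(v)=0$, then $v$ is a multiple of $A(v)$. Hence $\Delta(v)=0$, $\sigma(v)=1$ and $v+A(v)=0$. Monotonicity of $A$ gives $v=\bar v$, which proves (ii).

Since $\nabla\sigma(\bar v)=(-20,30)$, we have
$$-DB(\bar v)=\begin{pmatrix}-21&30\\-20&28\end{pmatrix}.$$
This matrix has eigenvectors $e=(6,5)$ and $e'=(5,4)$, with eigenvalues $4$ and $3$. Put
$$\Gamma=\{\alpha e+\alpha'e':|\alpha'|\le2\alpha\},\qquad \ell(\alpha e+\alpha'e')=\alpha .$$
The vector $B(\bar v)=e-e'$ is interior to $\Gamma$, and $\ell(B(\bar v))=1$. The matrix maps the compact slice $\Gamma\cap\{\ell=1\}$ into the interior of $\Gamma$ and multiplies $\ell$ by $4$. This gives (iii). ∎

**Lemma 2.3.** *Let $\sup_n\sum_k|W_{n,k}|<\infty$, and let $W_{n,k}\ge0$ for $k\ge k_0$. Put*
$$\chi=\lim_{m\to\infty}\ \limsup_{n\to\infty}\ \sum_{k\ge m}W_{n,k}.$$

(i) *If $\chi=0$, then $\sup_n\sum_{k\ge m}|W_{n,k}|\to0$ as $m\to\infty$.*

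(ii) *There are indices $n_i\to\infty$ such that the limits $W_k=\lim_iW_{n_i,k}$ exist, $\sum_k|W_k|<\infty$, and*
$$\lim_i\sum_kW_{n_i,k}b_k=\chi b+\sum_kW_kb_k$$
*for every convergent sequence $b_k\to b$ of numbers or vectors.*

*Proof.* Denote the inner upper limit by $\chi_m$. It is nonincreasing for $m\ge k_0$.

(i) Given $\tau>0$, choose $m\ge k_0$ and $n_0\ge m$ such that $\sum_{k\ge m}W_{n,k}<\tau$ for $n\ge n_0$. Then $\sum_{k\ge n_0}W_{n,k}<\tau$ for every $n$.

(ii) For $i\ge k_0$ choose increasing $n_i$ with $\sum_{k\ge i}W_{n_i,k}\ge\chi-1/i$. Pass to a subsequence along which all columns converge. Fatou's lemma gives $\sum|W_k|<\infty$. For fixed $m\ge k_0$, all limit points of $\sum_{k\ge m}W_{n_i,k}$ lie in $[\chi,\chi_m]$. Split the sum in (ii) at $m$, let $i\to\infty$, and then let $m\to\infty$. ∎

## 3. Main results

A *schedule* is a real array $(h_{n,k})$ such that, for some $k_0$,
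$$h_{n,k}\ge0\quad(k\ge k_0),\qquad\sup_n|h_{n,k}|<\infty\quad(k<k_0).$$
In particular, every nonnegative array is a schedule. The finitely many exceptional columns accommodate inertial methods. For a negative result it suffices to describe a method when $K=E$.

---

**Algorithm 1** (Method with prescribed weights)

**Step 0:** Fix a schedule $(h_{n,k})$ and a point $u\in E$. Put $q_1=u$ and $n=1$.

**Step 1:** Evaluate $F(q_n)$.

**Step 2:** Put $\displaystyle q_{n+1}=u-\sum_{k\le n}h_{n+1,k}F(q_k)$. Increase $n$ by one and return to Step 1.

---

We call $\{q_n\}$ the *run*. The *test run* with parameter $\varepsilon$ is the run for $F(w)=\varepsilon w^+$ on $\mathbb R$ from $u=1$:
$$w_n(\varepsilon)=1-\sum_kh_{n,k}c_k(\varepsilon),\qquad c_k(\varepsilon)=\varepsilon\,w_k(\varepsilon)^+. \tag{3.1}$$
It *succeeds* if it converges to a solution, that is, to a number $\le0$. In that case $\sup_n\sum_k|h_{n,k}|c_k(\varepsilon)<\infty$, and we define
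$$\chi(\varepsilon)=\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{k\ge m}h_{n,k}c_k(\varepsilon).$$
This is the part of the displacement carried by arbitrarily late operator values. We first treat the case where it is positive.

**Lemma 3.4.** *Let $0<\varepsilon\le L/2$. Suppose that the test run succeeds and that $\chi(\varepsilon)>0$. Then some operator on $K=\mathbb R^3$ satisfying (F1)–(F4) has a bounded run that does not converge.*

*Proof.* Write $w_k,c_k,\chi$ for the data of the test run, and take the objects of Lemma 2.2.

*Step 1: a family of operators.* Let $\eta,\delta\in(0,1]$, to be fixed below. Let $\Psi$ be the set of $1$-Lipschitz functions $\psi:[0,\infty)\to[0,\eta]$. It is convex, and complete in the uniform metric. For $s\ge0$ and $v\in\mathbb R^2$ put
$$R_\psi(s,v)=e^{-s}\sigma(v)+3s+\psi(s),\qquad
B_\psi(s,v)=\frac{A(v)-\kappa(1-e^{-s})\nabla\sigma(v)}{R_\psi(s,v)}.$$
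Give $\mathbb R\times\mathbb R^2$ the inner product $ww'+\lambda^2v\cdot v'$, where $\lambda^2=\delta\chi/\kappa$. This space is isometric to Euclidean $\mathbb R^3$. Define
$$F_\psi(w,v)=\varepsilon w^+\big(1,\ \chi^{-1}B_\psi(s,v)\big),\qquad s=w^+/\delta. \tag{3.2}$$

To verify (F1) and (F2), consider
$$\Phi(s,v)=(1-e^{-s})\sigma(v)+\tfrac32s^2+\int_0^s\psi-\frac{a(v)}\kappa .$$
We have $\partial_s\Phi=R_\psi$ and $-\nabla_v\Phi=R_\psi B_\psi/\kappa$. The function $R_\psi$ is positive, and its slope in $s$ is at least $-\frac32+3-1>0$. So $\Phi$ is increasing and convex in $s$. By Lemma 2.2(i) it is concave in $v$. For $p=(w,v)$ and $p'=(w',v')$, the inequality $w'\le\delta s'$ gives
$$
\begin{aligned}
\langle F_\psi(p),p'-p\rangle
&\le\frac{\varepsilon\delta w^+}{R_\psi(s,v)}\big[\partial_s\Phi(s,v)(s'-s)-\nabla_v\Phi(s,v)\cdot(v'-v)\big]\\
&\le\frac{\varepsilon\delta w^+}{R_\psi(s,v)}\big[\Phi(s',v)-\Phi(s,v')\big].
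\end{aligned}
$$
The last bracket is antisymmetric in $p,p'$. If $v^\circ$ minimizes $a$, then
$$\Phi(0,v)\le\Phi(0,v^\circ)\le\Phi(s,v^\circ).$$
By Lemma 2.1, $F_\psi$ is quasimonotone and $(0,v^\circ)$ is a Minty solution.

The numerator of $B_\psi$ is bounded and Lipschitz. The denominator is Lipschitz, uniformly in $\psi$, and is at least $(1+s)/2$. Hence there is a constant $C_1$, independent of $\psi,\eta,\delta$, such that
$$|B_\psi(s,v)|\le\frac{C_1}{1+s} \tag{3.3}$$
and $(s,v)\mapsto sB_\psi(s,v)$ is $C_1$-Lipschitz. The second component of $F_\psi$ equals $(\varepsilon\delta/\chi)\,sB_\psi$. Therefore
$$\operatorname{Lip}F_\psi\le\varepsilon+\varepsilon C_1(\lambda+\delta)/\chi,$$
which is at most $L$ for small $\delta$. This gives (F3), and (F4) follows because the dimension is finite.

*Step 2: the possible limits.* Put $W_{n,k}=h_{n,k}c_k/\chi$ and $s_k=w_k^+/\delta$, so that $s_k\to0$. The run from $(1,0)$ is $q_n=(w_n,v_n)$, where
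$$v_n=-\sum_kW_{n,k}B_\psi(s_k,v_k). \tag{3.4}$$
It is bounded, and each $v_n$ depends continuously on $\psi$. Lemma 2.3 applies to $W$ with its constant $\chi$ equal to $1$.

Let $\mathcal N$ be a closed ball of matrices about $-DB(\bar v)$ on which Lemma 2.2(iii) holds. Choose $r\in(0,1]$ such that $s\le r$, $|v-\bar v|\le r$ and $\eta\le r$ imply
$$-\partial_vB_\psi(s,v)\in\mathcal N,\qquad B_\psi(s,v)\in\Gamma,\qquad \ell(B_\psi(s,v))\ge\tfrac12. \tag{3.5}$$

If $v_n\to v$, then Lemma 2.3(ii) and (3.4) give
$$v+B_\psi(0,v)=-\sum_kW_kB_\psi(s_k,v_k).$$
Using (3.3), we obtain
$$|v+B(v)|\le4\eta\sup|A|+C_1\sum_k\frac{|W_k|}{1+w_k^+/\delta}.$$
Since $W_k=0$ whenever $w_k\le0$, the right side tends to $0$ as $\eta,\delta\to0$. By Lemma 2.2(ii) and boundedness of $B$, the left side has a positive lower bound on $\{|v-\bar v|\ge r\}$. We can therefore fix $\eta\le r$ and $\delta$ so that (F3) holds and, for every $\psi\in\Psi$,
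$$v_n\to v\quad\Longrightarrow\quad|v-\bar v|<r. \tag{3.6}$$

*Step 3: instability.* Suppose that $\{v_n\}$ converges for every $\psi\in\Psi$. By (3.6), the increasing closed sets
$$\Psi_m=\{\psi\in\Psi:\ |v_n-\bar v|\le r\text{ for all }n\ge m\}$$
cover $\Psi$. By Baire's theorem, some $\Psi_m$ has an interior point $\psi_0$. Increase $m$ so that $m\ge k_0$ and $s_k\le r$ for $k\ge m$.

Choose $s_*\in(0,\eta]$ smaller than every positive $s_k$ with $k<m$, and let $g(s)=(s_*-s)^+$. Then $g\in\Psi$. For small $\tau>0$, both
$$\psi=(1-\tau)\psi_0\quad\text{and}\quad\psi'=\psi+\tau g$$
belong to $\Psi_m$. Let $v_n$ and $v_n'$ be the corresponding sequences, and put $\xi_n=v_n'-v_n$.

For each $k<m$, either $c_k=0$ or $g(s_k)=0$. Hence $\xi_n=0$ for $n\le m$. For $n>m$, subtracting the two equations (3.4) yields
$$\xi_n=\sum_{k\ge m}W_{n,k}\left[N_k\xi_k+\frac{\tau g(s_k)}{R_{\psi'}(s_k,v_k')}\,B_\psi(s_k,v_k')\right],$$
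where
$$N_k=-\int_0^1\partial_vB_\psi(s_k,v_k+t\xi_k)\,dt\in\mathcal N.$$
The weights in this sum are nonnegative. By (3.5) and induction, $\xi_n\in\Gamma$ for all $n$. Since $R_{\psi'}(s_k,v_k')\le6$, we also have
$$\ell(\xi_n)\ge\sum_{k\ge m}W_{n,k}\Big[2\ell(\xi_k)+\frac{\tau g(s_k)}{12}\Big]. \tag{3.7}$$
The limit $\alpha=\lim\ell(\xi_n)$ exists and is nonnegative. Applying Lemma 2.3(ii) to (3.7) gives
$$\alpha\ge2\alpha+\tau s_*/12,$$
a contradiction. So the run fails to converge for some $\psi\in\Psi$. ∎

**Lemma 3.5.** *Suppose there are $\varepsilon_0>0$ and $S\ge1$ such that, for all $0<\varepsilon\le\varepsilon_0$, the test run succeeds, $\sup_n|w_n(\varepsilon)|\le S$ and $\chi(\varepsilon)=0$. Then, for every $L>0$, some operator on $K=\ell^2\oplus\mathbb R^2$ satisfying (F1)–(F4) has a run that does not converge weakly.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$.

For fixed $k$ we have $w_k(\varepsilon)\to1$ as $\varepsilon\to0$, so $c_k(\varepsilon)>0$ for small $\varepsilon$. Consequently $H_k=\sup_n|h_{n,k}|$ is finite for every $k$. By (3.1) and the definition of a schedule, there is $C\ge S$ such that
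$$\sum_k|h_{n,k}|c_k(\varepsilon)\le C\qquad(n\ge1,\ \varepsilon\le\varepsilon_0). \tag{3.8}$$
Moreover, the limit $M(\varepsilon)=\lim_n\sum_kh_{n,k}c_k(\varepsilon)$ lies in $[1,C]$.

Put $\theta=\min\{1,L/22\}$. Fix numbers $\omega_j>0$ with
$$\sum_j\omega_j=\infty,\qquad\sum_j\omega_j^2\le(32C)^{-2}.$$

*Step 1: the operator.* Consider numbers $0\le\varepsilon_j\le\min\{\varepsilon_0,\theta^4,1/j\}$, and set $c_k(0)=0$. For $t\in\ell^2$ and $v\in\mathbb C$ define
$$d(t)=\Big(\sum_j\varepsilon_j(t_j^+)^2\Big)^{1/2},\qquad V(t,v)=\big((\varepsilon_jt_j^+)_j,\ i\,d(t)\,v\big).$$
With $\zeta(s)=\min\{1,(2-s)^+\}$, put
$$F(t,v)=\zeta\big(d(t)/\theta\big)\,\zeta\big(|v|/2\big)\,V(t,v).$$
The Cauchy–Schwarz inequality gives
$$\langle V(t,v),(t',v')-(t,v)\rangle\le d(t)\big[d(t')-d(t)+\langle iv,v'\rangle\big].$$
By Lemma 2.1, $F$ is quasimonotone and $0$ is a Minty solution.

The diagonal operator with entries $\sqrt{\varepsilon_j}$ is compact. So $F$ maps weakly convergent sequences to norm convergent ones, and (F4) holds.

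The function $d$ is $\theta^2$-Lipschitz. On the set $\{d\le2\theta,\ |v|\le4\}$, the map $V$ is bounded by $10\theta$ and is $7\theta$-Lipschitz. The cutoff factor is $\frac32$-Lipschitz and vanishes outside this set. Hence $\operatorname{Lip}F\le22\theta\le L$.

Start from $u=\big((\omega_j\sqrt{\varepsilon_j})_j,\,1\big)$. By positive homogeneity, the run of $V$ has first component $\big(\omega_j\sqrt{\varepsilon_j}\,w_n(\varepsilon_j)\big)_j$. Its second component satisfies
$$v_n=1-i\sum_kh_{n,k}d_kv_k,\qquad d_k=\Big(\sum_j\omega_j^2c_k(\varepsilon_j)^2\Big)^{1/2}\le\theta. \tag{3.9}$$
If $|v_n|\le2$ for all $n$, this is also the run of $F$. It therefore suffices to choose the $\varepsilon_j$ so that $|v_n|\le2$ and $\{v_n\}$ does not converge.

*Step 2: adding one scale.* Let $d_k^j$ and $v_n^j$ be given by (3.9) when only $\varepsilon_1,\dots,\varepsilon_j$ are nonzero. Thus $d^0_k=0$ and $v^0_n=1$. Suppose inductively that $v_n^j\to Y_j$ and
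$$\sup_n|v_n^j|\le\tfrac32+\sum_{l\le j}\omega_l^2,\qquad
\big||Y_j|-1\big|\le17C^2\sum_{l\le j}\omega_l^2. \tag{3.10}$$
In particular, $|v_n^j|\le2$ and $\frac34\le|Y_j|\le\frac54$.

Write $\omega=\omega_{j+1}$. Since $d_k^j\le\sum_{l\le j}\omega_lc_k(\varepsilon_l)$, Lemma 2.3(i) provides an index $m=m_j$, larger than those chosen earlier, such that
$$|v_n^j-Y_j|\le\omega^2\quad(n\ge m),\qquad\sup_n\sum_{k\ge m}|h_{n,k}|d_k^j\le\omega^2. \tag{3.11}$$

Write $c_k=c_k(\varepsilon_{j+1})$. As $\varepsilon_{j+1}\to0$, we have $c_k\to0$, $d_k^{j+1}\to d_k^j$ and $v_k^{j+1}\to v_k^j$ for each fixed $k$. Choose $\varepsilon_{j+1}>0$, within the bound of Step 1, so small that
$$\max_{n\le m}|v_n^{j+1}-v_n^j|\le\omega^2,\qquad
\sum_{k<m}H_k\big|d_k^{j+1}v_k^{j+1}-d_k^jv_k^j\big|\le\omega^2,\qquad
\sum_{k<m}H_kc_k\le\omega. \tag{3.12}$$

Let $n\ge m$, and assume that $|v_k^{j+1}|\le2$ for $k<n$. Subtract the recursions for $v_n^{j+1}$ and $v_n^j$, and use $0\le d_k^{j+1}-\omega c_k\le d_k^j$. By (3.11) and (3.12),
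$$\Big|v_n^{j+1}-Y_j+i\omega\sum_{k\ge m}h_{n,k}c_kv_k^{j+1}\Big|\le\omega^2+\omega^2+4\omega^2. \tag{3.13}$$
Together with (3.8), this gives
$$|v_n^{j+1}-Y_j|\le8C\omega\le\tfrac14. \tag{3.14}$$
By induction on $n$, (3.13) and (3.14) hold for all $n\ge m$. In view of (3.12), the first bound in (3.10) holds for $j+1$.

If $\{v_n^{j+1}\}$ does not converge, we set all later $\varepsilon_l$ equal to $0$, and the lemma is proved. Otherwise denote its limit by $Y_{j+1}$. Replacing $v_k^{j+1}$ by $Y_j$ in the sum in (3.13) costs at most $8C^2\omega^2$. Extending that sum to $k<m$ then costs at most $2\omega^2$. Letting $n\to\infty$, we obtain
$$\big|Y_{j+1}-\big(1-i\omega_{j+1}M(\varepsilon_{j+1})\big)Y_j\big|\le16C^2\omega_{j+1}^2. \tag{3.15}$$
Since $1\le|1-i\omega M|\le1+C^2\omega^2/2$, the second bound in (3.10) also holds for $j+1$.

*Step 3: the limit.* Suppose that the construction never stops. The solution of (3.9) is then $v_n=\lim_jv_n^j$, so $|v_n|\le2$. By (3.11) and (3.12),
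$$|v_{m_j}-Y_j|\le2\sum_{l>j}\omega_l^2\longrightarrow0.$$
If $v_n\to Y$, then $Y_j\to Y$ and $|Y|\ge\frac34$. For large $j$, inequality (3.15) and $M\ge1$ give
$$\langle Y_{j+1}-Y_j,\,-iY\rangle\ge\tfrac12|Y|^2\,\omega_{j+1}.$$
Since $\sum\omega_j=\infty$, this contradicts the boundedness of $\{Y_j\}$. ∎

**Theorem 3.1.** *For every schedule, every $L>0$ and every $u\in\ell^2$, there is an operator $F:\ell^2\to\ell^2$ satisfying (F1)–(F4) with $K=\ell^2$ such that the sequence $\{q_n\}$ of Algorithm 1 does not converge weakly to a solution of (VIP).*

*Proof.* An example on a closed subspace extends to $\ell^2$ by composition with the orthogonal projection. A translation moves its starting point to $u$. Both operations preserve (F1)–(F4). It is therefore enough to find an example in some separable Hilbert space, with some starting point.

**Case 1:** Some test run with $\varepsilon\le L/2$ does not succeed. Take $F(w)=\varepsilon w^+$.

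**Case 2:** All these test runs succeed, and $\chi(\varepsilon)>0$ for one of them. Apply Lemma 3.4.

**Case 3:** All succeed with $\chi(\varepsilon)=0$, and $\sup_n|w_n(\varepsilon)|$ stays bounded as $\varepsilon\to0$. Apply Lemma 3.5 with $\varepsilon_0\le L/2$.

**Case 4:** There are $\varepsilon_j\to0$ in $(0,L/2]$ with $\sup_n|w_n(\varepsilon_j)|\ge4^j$. The monotone operator $F(t)=(\varepsilon_jt_j^+)_j$ satisfies (F1)–(F4). Its run from $(2^{-j})_j$ is $\big(2^{-j}w_n(\varepsilon_j)\big)_j$, which is unbounded and so does not converge weakly. ∎

We now turn to the methods of [20]. Their monotone step size rule is the case $\varphi_n=0$ of the following scheme.

---

**Algorithm 2** (Halpern subgradient extragradient method [20])

**Step 0:** Take $x_1\in K$, $\rho_1>0$ and $\mu\in(0,1)$. Take a summable sequence $\varphi_n\ge0$, and $\gamma_n\in(0,1)$ with $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

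**Step 1:** Put $y_n=P_K(x_n-\rho_nF(x_n))$. Stop if $y_n=x_n$.

**Step 2:** Let $z_n$ be the projection of $x_n-\rho_nF(y_n)$ onto
$$\{z:\langle x_n-\rho_nF(x_n)-y_n,\,z-y_n\rangle\le0\}.$$

**Step 3:** Put $x_{n+1}=\gamma_nx_1+(1-\gamma_n)z_n$.

**Step 4:** Put
$$\rho_{n+1}=\min\left\{\rho_n+\varphi_n,\ \frac{\mu\big(\|x_n-y_n\|^2+\|z_n-y_n\|^2\big)}{2\langle F(x_n)-F(y_n),z_n-y_n\rangle}\right\},$$
omitting the quotient if its denominator is not positive. Increase $n$ by one and return to Step 1.

---

**Theorem 3.2.** *For every choice of $\rho_1,\mu,\{\varphi_n\},\{\gamma_n\}$ as in Step 0, there are a closed ball $K\subset\mathbb R^3$, a point $x_1\in K$ and an operator satisfying (F1)–(F4) for which Algorithm 2 never stops and $\{x_n\}$ does not converge. The solution set of this problem is a closed half-ball.*

*Proof.* Put $\bar\rho=\rho_1+\sum\varphi_n$, $L=\mu/\bar\rho$ and $\varepsilon=L/2$. For an $L$-Lipschitz operator, the quotient in Step 4 is at least $\mu/L=\bar\rho$. Hence
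$$\rho_n=\rho_1+\sum_{k<n}\varphi_k,$$
independently of the operator.

When $K=E$, both projections are the identity. The points $x_1,y_1,x_2,y_2,\dots$ then form the run of a nonnegative schedule. The value $F(x_k)$ has weight $\rho_k$ in $y_k$ and weight $0$ afterwards. For $n>k$, the weight of $F(y_k)$ in both $x_n$ and $y_n$ is
$$\rho_k\prod_{l=k}^{n-1}(1-\gamma_l).$$
Thus every column tends to $0$.

In the test run, $y_n=(1-\rho_n\varepsilon)x_n$ and
$$x_{n+1}=\gamma_n+(1-\gamma_n)(1-\rho_n\varepsilon+\rho_n^2\varepsilon^2)\,x_n.$$
Since $\rho_1\varepsilon\le\rho_n\varepsilon\le\frac12$, this run is positive and tends to $0$. Because every column tends to $0$, equation (3.1) gives $\chi(\varepsilon)=1$.

Lemma 3.4 now supplies an operator (3.2) with a bounded nonconvergent run. Along it, $F(x_n)\ne0$ and $F(x_n)\to0$. So the stopping test is never met, $y_n-x_n\to0$, and $\{x_n\}$ does not converge.

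Let $K$ be a ball containing the run and centred at the Minty solution $p^*=(0,v^\circ)$. By induction, both projections remain inactive, so Algorithm 2 produces the same sequence on $K$. A solution $p$ with $F(p)\ne0$ would satisfy $F(p)=-t(p-p^*)$ for some $t>0$, contrary to the Minty inequality. The solution set is therefore $K\cap\{w\le0\}$. ∎

Thus Theorems 3.1 and 3.2 of [20] are false, even with a compact feasible set, a convex solution set and a Minty solution. The anchor causes the failure. With $\gamma_n=0$ and $K=E$, the first coordinate of the run decays geometrically for the same operator, so the steps are summable and the run converges to a solution.

## 4. Illustrations

In the following examples $K=E$.

**Example 4.1.** Let $x_0=x_1=u$ and
$$p_n=x_n+\vartheta(x_n-x_{n-1}),\qquad y_n=p_n-\rho_nF(p_n),$$
$$x_{n+1}=\gamma_nu+(1-\gamma_n)p_n-\rho_n'F(y_n).$$
Here $0\le\vartheta<1$, the prescribed sequences $\rho_n,\rho_n'\ge0$ are bounded, and $\gamma_n\in[0,1]$ tends to $0$. This scheme contains the extragradient, subgradient extragradient and Tseng methods, which coincide when $K=E$, and their relaxed, inertial and Halpern versions. With $\vartheta=0$ it also contains the viscosity version with contraction $x\mapsto u+c(x-u)$, $0\le c<1$.

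The evaluation points $p_1,y_1,p_2,y_2,\dots$ follow a schedule. Indeed, $F(p_k)$ enters only $y_k$. The weight $a_n$ of $F(y_k)$ in $x_n$ satisfies
$$a_k=0,\qquad a_{k+1}=\rho_k',\qquad a_{n+1}=(1-\gamma_n)\big((1+\vartheta)a_n-\vartheta a_{n-1}\big).$$
If $a_n\ge\sqrt\vartheta\,a_{n-1}\ge0$, the weight in $p_n$ is at least $(1+\vartheta-\sqrt\vartheta)a_n$. Since $1+\vartheta-\sqrt\vartheta>\sqrt\vartheta$, the inequality propagates for large $n$. All late columns are therefore nonnegative.

For these nonnegative solutions, $a_{n+1}-\vartheta a_n$ is nonincreasing, so they are bounded. The solutions with $a_k=0$, $a_{k+1}=1$ for two consecutive large $k$ span all solutions from index $k+1$ on. Hence the early columns are bounded too.

If $\{x_n\}$ converged weakly to a solution, then so would $\{p_n\}$ and, by (F4), $\{y_n\}$. Theorem 3.1 therefore applies to $\{x_n\}$ itself. The same induction shows that the test runs stay positive for small $\varepsilon$. For small $L$, our operators thus vanish at no evaluation point, and a test for an exact solution never stops the method.

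**Example 4.2.** The forward-reflected-backward method [13],
$$q_{n+1}=q_n-2\rho F(q_n)+\rho F(q_{n-1}),\qquad q_0=q_1,$$
has weights in $\{0,\rho,2\rho\}$ and is covered directly.

Because $L$ is arbitrary in Theorem 3.1, the usual adaptive rules are covered as well. For small $L$, the rule of [12] returns a prescribed sequence, exactly as in the proof of Theorem 3.2. A backtracking search with a fixed first trial step $\rho$ and the test $\rho\|F(x)-F(y)\|\le\mu\|x-y\|$ accepts that step whenever $L\le\mu/\rho$.

**Example 4.3.** The weights must be prescribed for Theorem 3.1 to hold. We recall the known cutting argument; compare [3, 5, 19]. Assume (F1) and (F3), and let $0<\rho<1/L$. Put $x_1=u$ and
$$y_n=x_n-\rho F(x_n),\qquad x_{n+1}=P_{C_n}u,\qquad C_n=\{z:\langle F(y_k),z-y_k\rangle\le0,\ k\le n\}.$$
By the optimality conditions, $u-x_{n+1}$ is a nonnegative combination of $F(y_1),\dots,F(y_n)$, with weights that depend on these values.

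The sets $C_n$ decrease and contain a Minty solution. Hence $\{x_n\}$ is bounded and
$$\|x_m-x_n\|^2\le\|x_m-u\|^2-\|x_n-u\|^2\qquad(m>n),$$
so $x_n\to\bar x$ in norm. Passing to the limit in $\langle F(y_n),x_{n+1}-y_n\rangle\le0$ gives $(1-\rho L)\|F(\bar x)\|^2\le0$. Both $\{x_n\}$ and $\{y_n\}$ therefore converge strongly to a solution.

## Conclusion

Under (F1)–(F4), no schedule of nonnegative weights guarantees weak convergence of the evaluation points to a solution. For such methods an additional hypothesis, such as one on the zeros of the operator, is unavoidable. The theorem does not cover negative weights in infinitely many columns, weights that still depend on the data when the Lipschitz constant is small, or convergence of averages or subsequences alone. We also leave open whether every schedule already fails in finite dimension, as those of [20] do.
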